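\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\closure}{clo}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sV}{\mathscr{V}}

\begin{document}

\title{An S-Lemma for Harmonic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hauser derived Yakubovich's S-Lemma from the homogenization-convexity of the joint range of two quadratic functions. We ask which other classes of functions have such joint ranges. We prove that harmonic polynomials do, in every degree and every dimension, and that they satisfy the S-Lemma. An isometry-invariant space of polynomials satisfies the S-Lemma if and only if it consists of quadratic functions or of harmonic functions. In the plane we extend the S-Lemma to all entire harmonic functions of order less than one, and we show that it fails at order one.
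\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%

Let $g,h:\R^n\to\R$. One says that $g$ is {\em copositive with $h$} if $g$ is nonnegative on the set $\{h\geq 0\}$. This is certainly the case if $g-\xi h\geq 0$ on $\R^n$ for some $\xi\geq 0$. We say that a linear space of functions has the {\em S-property} if the converse holds for all $g,h$ in the space such that $h$ is positive somewhere. The {\em S-Lemma} of Yakubovich \cite{Yakubovich} asserts that the quadratic functions have the S-property; see \cite{Polik} for its history and uses.

Hauser \cite{Hauser} traced this result to the shape of the joint range
\begin{equation*}
C(h,g):=\{(h(x),g(x)):\,x\in\R^n\}.
\end{equation*}
He calls a set $C\subseteq\R^2$ {\em homogenization-convex} if $\closure\{\tau y:\,\tau\geq0,\,y\in C\}$ is convex. For quadratic functions this holds because any two points of the joint range lie on a possibly degenerate parabola within it. The definition makes no reference to the degree, but this argument does. Is there another natural class of functions with homogenization-convex joint ranges, and hence another S-Lemma? Our main result provides one.

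\begin{theorem}[Harmonic S-Lemma]\label{main}
Let $g$ and $h$ be either
\begin{itemize}
\item[a)\;] harmonic polynomials on $\R^n$, or
\item[b)\;] harmonic functions on $\R^2$ of order less than one, that is, bounded in modulus by a constant times $\exp(\|x\|^\rho)$ for some $\rho\in(0,1)$.
\end{itemize}
Then $C(h,g)$ is a point, or a line, or meets every open sector of $\R^2$. In particular, it is homogenization-convex. If $h$ is positive somewhere, then $g$ is copositive with $h$ if and only if $g-\xi h$ is a nonnegative constant for some $\xi\geq0$.
\end{theorem}

The order in b) is sharp: for every $\varepsilon>0$ there are counterexamples of size $O(e^{\varepsilon\|x\|})$. Part a) is a special case of Theorem \ref{translation}, which also covers heat polynomials and discrete harmonic polynomials. Among spaces of polynomials that do not depend on a choice of Cartesian coordinates, there is no third S-Lemma:

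\begin{theorem}\label{dichotomy}
A linear space of polynomials that is invariant under the isometries of $\R^n$ has the S-property if and only if all its elements have degree at most two or all its elements are harmonic.
\end{theorem}

Versions of the S-Lemma in higher degree have been studied with polynomial multipliers, see \cite{Jukic}; here the multiplier remains a number. The results closest to ours come from potential theory. Murdoch \cite{Murdoch}, Kuran \cite{Kuran} and Armitage \cite{Armitage} proved and refined the theorem that a harmonic function $g$ is a multiple of a nonzero harmonic polynomial $h$ if $gh\geq0$. Logunov \& Malinnikova \cite{LM} proved Harnack inequalities for ratios of harmonic functions with equal zero sets. In these settings $g$ vanishes on the zero set of $h$, whereas copositivity only gives an inequality there.

Lewis \cite{Lewis} and Llorente \cite{Llorente} obtained Picard and Liouville theorems from restrictions on the range of a planar harmonic map. Without a growth condition, omitting a sector is far from enough. Indeed, Anderson \& Hinkkanen \cite{AH} showed that even the boundedness of $g^+-h^+$ does not force $g-h$ to be constant. By Theorem \ref{main}, it does so for functions of order less than one. Part b) may also be compared with the theorem of Heins, see \cite{Kulikov}: if $\min(|f_1|,|f_2|)$ is bounded for two entire functions of minimal exponential type, then one of them is constant. We obtain an affine relation between $\re f_1$ and $\re f_2$, for order less than one, from an upper bound on $\min(\re f_1,\re f_2)$ alone.

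Part a) follows from a rescaling and the classical comparison of nodal domains by Picone's identity. Most of the work goes into part b), where there is no leading term. We use limits of rescaled subharmonic functions at peaks of P\'olya type, a method we take from Eremenko \& Sodin \cite{ES}, together with the Carleman estimate that underlies Heins' theorem. We do not decide the case of order one and minimal type, nor that of transcendental functions of order less than one in three or more variables.

\subsection{Notation}

An {\em open sector} is the image of an open quadrant under an affine bijection of $\R^2$. We write $D(z,r)$ for an open disc in $\C$, $D_r:=D(0,r)$, and $|E|$ for the area of $E$. For an entire function $p$ and a subharmonic function $X$ on $\C$ we set
\begin{equation*}
M(r,p):=\max_{|z|\leq r}|p(z)|,\qquad B_X(r):=\max_{|z|\leq r}X(z).
\end{equation*}
The function $B_X$ is nondecreasing, and convex in $\log r$. Subharmonic functions are not identically $-\infty$, and their convergence is meant in $L^1_{\rm loc}$. In Section \ref{sec:entire} we identify a gradient with the complex number $\nabla X:=X_x-iX_y$, so that $\nabla\log|p|=p'/p$.

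%%%%%%%%%%%%%%%%%%%%%%
\section{Homogenization-Convexity of Joint Ranges}
%%%%%%%%%%%%%%%%%%%%%%

Both parts of Theorem \ref{main} reduce to a statement about a single inequality.

\begin{definition}\label{rigid}
A linear space $\sV$ of continuous functions on $\R^n$ that contains the constants is {\em rigid} if
\begin{itemize}
\item[i)\;] its nonconstant elements are unbounded below, and
\item[ii)\;] $1,u,v$ are linearly dependent whenever $u,v\in\sV$ and $v\geq-|u|$.
\end{itemize}
\end{definition}

\begin{lemma}\label{reduction}
The conclusions of Theorem \ref{main} hold for any two elements $g,h$ of a rigid space.
\end{lemma}

\begin{proof}
If $1,g,h$ are dependent, then $C(h,g)$ is a point or, by i), a full line. If they are independent, then $C(h,g)$ meets every open sector, for an affine bijection that maps an omitted sector onto $\{(s,t):\,t<-|s|\}$ would produce a pair violating ii). In this case the homogenization of $C(h,g)$ is $\R^2$.

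If $g$ is copositive with $h$, then $C(h,g)$ omits an open quadrant, so $1,g,h$ are dependent. If $h$ is a positive constant, then $g\geq0$ is constant and we take $\xi=0$. If $h$ is nonconstant, then $g=\xi h+c$ and $h$ takes every real value, so that $\xi,c\geq0$. The converse is trivial.
\end{proof}

The following examples mark the limits of the theorem.

\begin{example}
For $\varepsilon>0$, let $h=e^{\varepsilon x}\cos\varepsilon y-1$ and $g=1-e^{-\varepsilon x}\cos\varepsilon y$. Then $g$ is copositive with $h$, no multiplier exists, and $C(h,g)$ is not homogenization-convex.
\end{example}

\begin{proof}
If $h\geq0$, then $x\geq0$ and hence $g\geq0$. Every nontrivial combination of $g$ and $h$ is a nonconstant harmonic function and so takes negative values. Thus the homogenization of $C(h,g)$ omits an open quadrant but lies in no half-plane.
\end{proof}

\begin{example}
There is no version with two constraints: $xy\geq0$ whenever $x\geq0$ and $y\geq0$, but no function $xy-\xi_1x-\xi_2y$ is nonnegative on $\R^2$.
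\end{example}

\subsection{Comparison of Eigenfunctions}

Call a nonzero polynomial $\phi$ an {\em eigenfunction of level $d$} if $x\cdot\nabla\phi-\Delta\phi=d\phi$. With $\mu$ the standard Gaussian measure, integration by parts gives
\begin{equation}\label{weak}
\int\nabla\phi\cdot\nabla\eta\,{\rm d}\mu=d\int\phi\,\eta\,{\rm d}\mu
\end{equation}
for every locally Lipschitz $\eta$ such that $\eta$ and $\nabla\eta$ grow at most polynomially. The choice $\eta=1$ shows that $\phi$ takes both signs if $d\geq1$. We say that $\phi$ {\em changes sign at $x$} if it takes both signs in every neighbourhood of $x$.

\begin{lemma}\label{picone}
Let $\phi,\psi$ be eigenfunctions of levels $d\geq d'\geq1$. If $\psi\geq0$ at every point where $\phi$ changes sign, then $\psi$ is a multiple of $\phi$, and $d'=d$.
\end{lemma}

\begin{proof}
Let $\Omega$ be a component of $\{\psi<0\}$. The closures of $\{\phi>0\}$ and $\{\phi<0\}$ cover $\Omega$ and are disjoint there, so we may assume that $\phi\geq0$ on $\Omega$. Let $w=-\psi$ on $\Omega$ and $w=0$ elsewhere. Applying \eqref{weak} to $\psi$ with $\eta=w$ and to $\phi$ with $\eta=w^2/(|\phi|+\varepsilon)$, we obtain
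\begin{equation*}
\int_\Omega\Bigl\|\nabla w-\frac{w}{\phi+\varepsilon}\nabla\phi\Bigr\|^2{\rm d}\mu
=\int_\Omega\Bigl(d'-\frac{d\,\phi}{\phi+\varepsilon}\Bigr)w^2\,{\rm d}\mu.
\end{equation*}
As $\varepsilon\downarrow0$, the right side tends to $(d'-d)\int w^2{\rm d}\mu\leq0$. By Fatou's lemma, $\nabla(w/\phi)=0$ on $\Omega\cap\{\phi>0\}$. So the polynomials $\psi$ and $\phi$ are proportional on an open set, hence everywhere.
\end{proof}

\subsection{Proof of the S-Lemma for Polynomials}

The translates of a polynomial span a finite-dimensional space. A nonzero translation-invariant space of polynomials is therefore closed under differentiation and contains the constants.

\begin{theorem}\label{translation}
Let $\sV\neq\{0\}$ be a translation-invariant linear space of polynomials on $\R^n$ that contains no nonzero positive semidefinite quadratic form. Then $\sV$ is rigid.
\end{theorem}

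\begin{proof}
By separation, some positive definite matrix is orthogonal to the matrices of all quadratic forms in $\sV$. After a linear change of variables it is the identity. Let $\mathscr P_2$ denote the polynomials of degree at most two. For $p\in\sV\cap\mathscr P_2$, the condition $\nabla p(0)=0$ now implies $\Delta p(0)=0$. Hence there is $b\in\R^n$ such that the functional $p\mapsto\Delta p(0)+2b\cdot\nabla p(0)$ on $\mathscr P_2$ annihilates $\sV\cap\mathscr P_2$. Extend it to a linear functional on all polynomials that annihilates $\sV$. Applying the extension to translates, we find constants $c_\alpha$ with
\begin{equation*}
\Delta p+2b\cdot\nabla p+\sum_{|\alpha|\geq3}c_\alpha\partial^\alpha p=0\qquad(p\in\sV).
\end{equation*}
For nonconstant $p\in\sV$, the polynomial $P(s,x):=p(sx+s^2b)$ thus satisfies
\begin{equation*}
s\,\partial_sP=x\cdot\nabla_xP-\Delta_xP-\sum_{|\alpha|\geq3}c_\alpha s^{2-|\alpha|}\partial_x^\alpha P.
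\end{equation*}
Let $s^{d(p)}\hat p(x)$ be the leading term of $P$ in $s$, where $d(p)\geq1$. Comparing coefficients shows that $\hat p$ is an eigenfunction of level $d(p)$. It takes negative values, so $p$ is unbounded below.

Now suppose that $v\geq-|u|$ and that $1,u,v\in\sV$ are independent. Let $p=v-\xi u$ for some $\xi\in\R$. Then $p\geq-(1+|\xi|)|u|$, and so $d(p)\leq d(u)$, since otherwise $\hat p\geq0$. If $\hat u$ changes sign at $x$, there are points $x_s\to x$, as $s\to\infty$, with $u(sx_s+s^2b)=0$. Then $p(sx_s+s^2b)\geq0$, and hence $\hat p(x)\geq0$. By Lemma \ref{picone}, $d(p)=d(u)$ and $\hat p$ is a multiple of $\hat u$. For $\xi=0$ this gives $d(v)=d(u)$ and $\hat v=c\hat u$. But then $d(v-cu)<d(u)$, which contradicts the case $\xi=c$.
\end{proof}

The hypothesis holds for harmonic polynomials, which proves Theorem \ref{main}~a). It also holds for the polynomial solutions of the heat equation and of the discrete Laplace equation, regarded as functions of real variables.

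{\em Proof of Theorem \ref{dichotomy}.}
Sufficiency follows from Yakubovich's theorem and Theorem \ref{main}~a). Conversely, let $\sV$ have the S-property and contain a nonharmonic polynomial. Translate it so that its Laplacian is nonzero at the origin, and average it over the orthogonal group. The result is a nonconstant polynomial in $\|x\|^2$, and repeated application of $\Delta$ shows that $h=1-\|x\|^2\in\sV$. For any $p\in\sV$ and a large constant $c$, both $c+p$ and $c-p$ are copositive with $h$. The S-property gives $|p(x)|=O(1+\|x\|^2)$, so $\deg p\leq2$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%
\section{Generalization to Entire Harmonic Functions}\label{sec:entire}
%%%%%%%%%%%%%%%%%%%%%%

We shall use three classical facts.
\begin{itemize}
\item[(F1)] {\em Compactness} \cite[\S3.2]{Hormander}. A sequence of subharmonic functions $X_j$ on a domain that is locally uniformly bounded above has a subsequence that either tends to $-\infty$ locally uniformly or converges to a subharmonic function. If $X_j\to X$, then $\nabla X_j\to\nabla X$ in $L^1_{\rm loc}$, $\limsup\max_KX_j\leq\max_KX$ for compact $K$, and $\liminf\sup_GX_j\geq\sup_GX$ for open $G$. On $\C$ it follows that $B_{X_j}\to B_X$ locally uniformly in $(0,\infty)$.
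\item[(F2)] {\em Minimum modulus} \cite[Ch.~I, Theorem 11]{Levin}. There is an absolute constant $c_0$ with the following property. If $p$ is entire, $\log|p|\leq a$ on $\overline D(z_0,20\delta)$, and $\log|p|\geq a-b$ somewhere in $\overline D(z_0,\delta)$, then $\log|p|\geq a-c_0b$ on some circle about $z_0$ with radius in $[\delta,2\delta]$.
\item[(F3)] {\em Carleman's estimate.} If $w_1,w_2\geq0$ are continuous, bounded and subharmonic in $D_R$ and $w_1w_2=0$, then for $z_1,z_2\in D_r$, $r<R$,
\begin{equation*}
w_1(z_1)w_2(z_2)\leq c_1(r/R)^2\sup w_1\,\sup w_2,
\end{equation*}
with $c_1$ absolute. This is the product of two instances of \cite[Theorem III.67]{Tsuji}, since the angular measures $\theta_i$ of the sets $\{w_i>0\}$ on a circle satisfy $\pi/\theta_1+\pi/\theta_2\geq2$.
\end{itemize}

\subsection{Common Maximum Points}

\begin{lemma}\label{touch}
Let $X$ be subharmonic and $|z_0|=r>0$. Suppose that $X(z)\leq\beta(|z|)$ near $z_0$, with equality at $z_0$, and that $\beta$ is differentiable at $r$. Then, as $\delta\downarrow0$, the functions $\zeta\mapsto(\nabla X)(z_0+\delta\zeta)$ converge in $L^1(D_1)$ to the constant $\beta'(r)\bar z_0/r$.
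\end{lemma}

\begin{proof}
The function $Y_\delta(\zeta)=(X(z_0+\delta\zeta)-X(z_0))/\delta-\beta'(r)\re(\zeta\bar z_0)/r$ is subharmonic, vanishes at $0$, and is at most $o(1)$ uniformly on $D_2$. Its mean over $D_2$ is nonnegative, so $Y_\delta\to0$ in $L^1(D_2)$. Now apply (F1).
\end{proof}

The next lemma explains the role of order one.

\begin{lemma}\label{common}
Let $U,V$ be subharmonic on $\C$, with gradients that are linearly dependent over $\R$ almost everywhere, and let
\begin{equation*}
\liminf_{R\to\infty}R^{-2}\bigl(1+B_U(R)^+\bigr)\bigl(1+B_V(R)^+\bigr)=0.
\end{equation*}
If $U$ is nonconstant on $D_r$, $|z_0|=r$ and $U(z_0)=B_U(r)$, then $V(z_0)=B_V(r)$.
\end{lemma}

\begin{proof}
Otherwise $V<b:=B_V(r)$ on a closed disc $K$ about $z_0$. Let $Z=\overline D_r\cup K$. By the maximum principle, $a:=\max_ZU>B_U(r)$. So $U+V<a+b$ on $Z$, and by upper semicontinuity there is $\eta>0$ with
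\begin{equation}\label{gap}
U+V<a+b-3\eta\quad\text{on }Z.
\end{equation}
Choose $z_1,z_2\in Z$ with $U(z_1)=a$ and $V(z_2)=b$. Truncating $U$ and $V$ from below at a sufficiently negative level preserves these relations and the dependence of the gradients. We may thus assume that $U,V$ are locally bounded, and hence in $W^{1,2}_{\rm loc}$.

Fix $r_1$ with $Z\subset D_{r_1}$, and let $R>r_1$. The standard mollifications $U_\varepsilon,V_\varepsilon$ decrease to $U,V$ as $\varepsilon\downarrow0$, so they satisfy \eqref{gap} for small $\varepsilon$. Their gradients converge in $L^2(D_R)$, so the Jacobian of $\Phi_\varepsilon=(U_\varepsilon,V_\varepsilon)$ tends to zero in $L^1(D_R)$. Hence $|\Phi_\varepsilon(D_R)|\to0$.

Let $G_1$ be the component of $\{U_\varepsilon>a-\eta\}\cap D_R$ containing $z_1$, and $G_2$ the component of $\{V_\varepsilon>b-\eta\}\cap D_R$ containing $z_2$. If they meet, there is a loop made of three paths, in $G_1$, $G_2$ and $Z$. These are mapped by $\Phi_\varepsilon$ into the half-planes
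\begin{equation*}
\{x>a-\eta\},\qquad\{y>b-\eta\},\qquad\{x+y<a+b-3\eta\},
\end{equation*}
whose union is the complement of a triangle $T$ of area $\eta^2/2$. The half-planes and their pairwise intersections are convex, so the image loop is homotopic in $\R^2\setminus T$ to the boundary of a slightly larger triangle. As the original loop is contractible in $D_R$, it follows that $T\subseteq\Phi_\varepsilon(D_R)$. This is impossible for small $\varepsilon$.

So $G_1\cap G_2=\emptyset$. Apply (F3) to $U_\varepsilon-a+\eta$ on $G_1$ and $V_\varepsilon-b+\eta$ on $G_2$, both extended by zero, and let $\varepsilon\downarrow0$. We find
\begin{equation*}
\eta^2\leq c_1(r_1/R)^2\bigl(B_U(R)-a+\eta\bigr)\bigl(B_V(R)-b+\eta\bigr)
\end{equation*}
for all $R>r_1$, contrary to the growth assumption.
\end{proof}

\subsection{Admissible Pairs}

\begin{definition}
A pair $(f,k)$ of entire functions is {\em admissible} if $\re k\geq0$ wherever $\re f=0$.
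\end{definition}

Admissibility is preserved when $k$ is replaced by $k-\xi f$ with $\xi\in\R$, when either function is multiplied by a positive constant, and under dilations of the variable. To exploit it we need to know that functions of rapid growth are locally close to exponentials.

\begin{lemma}\label{exponential}
Let $f_j$ be entire, $N_j\to\infty$, and $N_j^{-1}\log|f_j|\to U$. Then, along a subsequence, for almost every $z$,
\begin{equation*}
f_j(z+\zeta/N_j)/f_j(z)\to\exp(\zeta\,\nabla U(z))\quad\text{locally uniformly in }\zeta\in\C.
\end{equation*}
\end{lemma}

\begin{proof}
By (F1), $\varphi_j:=f_j'/(N_jf_j)\to\nabla U$ in $L^1_{\rm loc}$. Translation is continuous in $L^1$, so $\varphi_j(z+\zeta/N_j)-\nabla U(z)\to0$ in $L^1_{\rm loc}(\C^2)$. Along a subsequence, for almost every $z$, the logarithmic derivative of $F_j(\zeta)=f_j(z+\zeta/N_j)$ therefore tends to $\alpha=\nabla U(z)$ in $L^1_{\rm loc}(\C)$. If $F_j$ has a zero in $D_R$, the argument principle gives $\int_{|\zeta|=s}|F_j'/F_j-\alpha|\,|{\rm d}\zeta|\geq2\pi$ for almost all $s>R$. So for large $j$ it has none. The convergence of $F_j'/F_j$ is then locally uniform, and the claim follows by integration.
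\end{proof}

\begin{lemma}\label{local}
Let $(f_j,k_j)$ be admissible, $N_j\to\infty$, and $N_j^{-1}\log|f_j|\to U$. The following conclusions hold almost everywhere.
\begin{itemize}
\item[i)\;] If $N_j^{-1}\log|k_j|\to V$, then $\nabla U$ and $\nabla V$ are linearly dependent over $\R$.
\item[ii)\;] If $N_j^{-1}\log|f_jk_j'-f_j'k_j|\to X$, then $|\nabla X-2\nabla U|\geq|\nabla U|$.
\item[iii)\;] If $L_j\to\infty$, $L_j/N_j\to0$ and $L_j^{-1}\log|k_j|\to V$, then $|\nabla U|\,|\nabla V|=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Pass to a subsequence along which Lemma \ref{exponential} applies to all the sequences concerned. Fix a point $z$ at which it applies and where $\alpha=\nabla U(z)\neq0$. Along a further subsequence, $f_j(z)/|f_j(z)|\to-ie^{i\theta}$ for some real $\theta$. We parametrize the point $z+\zeta/N_j$ by $w=\alpha\zeta+i\theta$. Then $f_j/|f_j(z)|\to-ie^w$.

Let $q_j=k_j/f_j$, regarded as a function of $w$. For $x\in\R$ and $m\in\Z$, Hurwitz's theorem provides points $w_j\to x+im\pi$ at which $f_j$ is a positive multiple of $-i(-1)^m$. Admissibility gives $(-1)^m\im q_j(w_j)\geq0$. Hence every locally uniform limit $Q$ of functions $Q_j=(q_j-\xi_j)/\varepsilon_j$, with $\xi_j\in\R$ and $\varepsilon_j>0$, satisfies
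\begin{equation}\label{alternate}
(-1)^m\im Q(x+im\pi)\geq0\qquad(x\in\R,\ m\in\Z).
\end{equation}

i) With $\xi_j=0$ and $\varepsilon_j=|q_j(0)|$, a subsequence converges to $Q=ce^{\gamma w}$, where $c\neq0$ and $\gamma=\nabla V(z)/\alpha-1$. The case $m=0$ of \eqref{alternate} forces $\gamma$ to be real.

ii) Take $\xi_j=\re q_j(0)$ and $\varepsilon_j=|q_j'(0)|$. Along a subsequence, $Q_j'\to ce^{\gamma w}$, where $c\neq0$ and $\gamma=\nabla X(z)/\alpha-2$. The numbers $Q_j(0)$ are bounded, because $\im Q_j$ is nonnegative at a point near $0$ and nonpositive at a point near $i\pi$. We thus obtain a limit $Q$ with $Q'=ce^{\gamma w}$, and we must show that $|\gamma|\geq1$.

If $\gamma=0$, then $\im Q$ is affine, and \eqref{alternate} makes it vanish identically, contrary to $c\neq0$. So $Q=c'e^{\gamma w}+d$ with $c'\neq0$. If $\gamma$ is not real, then $\im(c'e^{\gamma w})$ takes both signs on each horizontal line, and \eqref{alternate} gives both $\im d>0$ and $\im d<0$. So $\gamma$ is real. Letting $\gamma x\to-\infty$ gives $\im d=0$, and \eqref{alternate} becomes
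\begin{equation*}
\sin\bigl(\arg c'+m\pi(1+\gamma)\bigr)\geq0\qquad(m\in\Z).
\end{equation*}
For $0<|\gamma|<1$ this sequence has mean $0$ and mean square $1/2$, which is impossible for numbers in $[0,1]$.

iii) Here $N_j^{-1}\log|k_j|\to0$, so that $k_j(z+\zeta/N_j)/k_j(z)\to1$. Since $\re k_j\geq0$ at the points $w_j$, and since this reasoning applies within any subsequence, $z$ lies in only finitely many of the sets $A_j=\{\re k_j<-|k_j|/2\}$. Fix $R>0$, and let $E$ be a bounded measurable set on which $\nabla U\neq0$ and $|\nabla V|>2\pi/R$. Then $|E\cap A_j|\to0$, and by continuity of translation
\begin{equation*}
\int_E\bigl|\{\zeta\in D_R:\,z+\zeta/L_j\in A_j\}\bigr|\,{\rm d}^2z
=\int_{D_R}\bigl|(E+\zeta/L_j)\cap A_j\bigr|\,{\rm d}^2\zeta\to0.
\end{equation*}
For almost every $z\in E$ we have $k_j(z+\zeta/L_j)/k_j(z)\to\exp(\zeta\nabla V(z))$, and the argument of this limit runs through more than two full periods on $D_R$. So the integrand on the left has a positive lower limit. By Fatou's lemma, $|E|=0$.
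\end{proof}

\begin{lemma}\label{minimum}
Let $(f,k)$ be admissible, with $1,\re f,\re k$ linearly independent. There are constants $c,r_0$ such that $\min_{|z|=r}|f|\leq c\,M(r,k-\xi f)$ for all $r>r_0$ and $\xi\in\R$.
\end{lemma}

\begin{proof}
Each function $\cos\theta\re k+\sin\theta\re f$ takes a value below $-1$. By compactness in $\theta$, there is $r_0$ such that every $p=k-\xi f$ satisfies $\re p(z_1)<-1$ at some $z_1\in D_{r_0}$. Let $\Omega$ be the component of $\{\re p<0\}\cap D_r$ that contains $z_1$. For one of the choices $F=\pm f$ we have $\re F>0$ on $\Omega$. We may assume that $m=\min_{|z|=r}|f|$ is positive. The harmonic function $\re(F/(F+m))$ is nonnegative on $\overline\Omega$, and at least $1/2$ where $|F|\geq m$. It therefore majorizes $-\re p/(2M(r,p))$ on $\partial\Omega$, and hence at $z_1$. This gives $M(r_0,f)/m\geq1/(2M(r,p))$.
\end{proof}

\subsection{Proof of the S-Lemma for Order Less Than One}

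By Lemma \ref{reduction} and Liouville's theorem, it remains to verify Definition \ref{rigid}~ii). Throughout this subsection we assume, for a contradiction, that $u=\re f$ and $v=\re k$ have order less than one, that $v\geq-|u|$, and that $1,u,v$ are independent. Then $(f,k)$ is admissible. By the Borel--Carath\'eodory inequality there is $\rho\in(0,1)$ such that, as $r\to\infty$,
\begin{equation}\label{BC}
\log M(r,f)=O(r^\rho),\qquad M(r,k)=O(M(\tau r,f))\quad\text{for every }\tau>1.
\end{equation}
We shall show that, at suitable scales, $\inf_\xi\log M(r,k-\xi f)$ grows at least twice as fast as $\log M(r,f)$, which is incompatible with \eqref{BC}.

Let $\mathscr L$ be the set of nontrivial real combinations of $f$ and $k$.

\begin{lemma}\label{transcendental}
No element of $\mathscr L$ is a polynomial.
\end{lemma}

\begin{proof}
If $f$ is a polynomial, then so is $k$ by \eqref{BC}, contrary to Theorem \ref{translation}. Suppose that $k-\xi f$ is a polynomial, necessarily of degree $d\geq1$. For each small $\varepsilon>0$, its real part is negative far out in $d$ equally spaced angles of opening $\pi/d-\varepsilon$. In each of these $\re f$ has constant sign, so by the Schwarz--Pick lemma $f$ grows at most polynomially along every interior ray. Finitely many such rays cut the plane into angles smaller than $\pi/\rho$. The Phragm\'en--Lindel\"of principle now shows that $f$ is a polynomial, a case already excluded.
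\end{proof}

For $p\in\mathscr L$ and $t\geq0$, set
\begin{gather*}
\nu_p(t):=\log M(e^{t+1},p)-\log M(e^t,p),\\
\nu:=\nu_f,\qquad\nu_*:=\min_{p\in\mathscr L}\nu_p,\qquad\psi:=\log(\nu\,\nu_*).
\end{gather*}
The minimum exists because $\nu_p$ is unchanged by scaling $p$. The functions $\nu_p$ and $\nu_*$ are positive, continuous and nondecreasing. By Lemma \ref{transcendental} each $\nu_p$ tends to infinity, and by compactness so does $\nu_*$. Convexity gives
\begin{equation}\label{convex}
\log M(e^{t+s},p)-\log M(e^t,p)\leq s\,\nu_p(t+s)\qquad(s\geq0).
\end{equation}

Fix $2\rho<\lambda_1<\lambda_2<\lambda_3<2$. Call $t$ a {\em $\lambda$-peak} if $\psi(t+s)\leq\psi(t)+\lambda s$ for all $s\geq0$. By \eqref{BC}, $\psi(t)\leq2\rho t+O(1)$. So for $\lambda>2\rho$ the function $\psi(t)-\lambda t$ attains its maximum on every half-line $[T,\infty)$, and each maximizer is a $\lambda$-peak.

\begin{lemma}\label{comparable}
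There is $\kappa>0$ such that $\nu_*\geq\kappa\nu$ at every $\lambda_2$-peak.
\end{lemma}

\begin{proof}
Otherwise there are $\lambda_2$-peaks $t_j\to\infty$ and numbers $T_j\to\infty$ with $e^{\lambda_2T_j}\nu_*(t_j)/\nu(t_j)\to0$. Choose $p_j\in\mathscr L$ with
\begin{equation*}
\nu_{p_j}(t_j+T_j)=\nu_*(t_j+T_j)\leq e^{\lambda_2T_j}\nu_*(t_j).
\end{equation*}
Then $\nu_{p_j}/\nu\to0$ uniformly on $I_j=[t_j,t_j+T_j]$. In particular, for large $j$ we may take $p_j=k-\xi_jf$. The nondecreasing function $\psi_j=\log(\nu\,\nu_{p_j})$ majorizes $\psi$ and equals it at $t_j+T_j$, so it increases by at most $\lambda_2T_j$ on $I_j$. Let $\tau_j$ maximize $\psi_j(t)-\lambda_3t$ on $I_j$. Then $\lambda_3(\tau_j-t_j)\leq\lambda_2T_j$, and so $t_j+T_j-\tau_j\to\infty$.

Put $N_j=\nu(\tau_j)$ and $L_j=\nu_{p_j}(\tau_j)$, so that $L_j\to\infty$ and $L_j/N_j\to0$, and let
\begin{equation*}
U_j(z)=\frac1{N_j}\log\frac{|f(e^{\tau_j}z)|}{M(e^{\tau_j},f)},\qquad
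V_j(z)=\frac1{L_j}\log\frac{|p_j(e^{\tau_j}z)|}{M(e^{\tau_j},p_j)}.
\end{equation*}
Both $B_{U_j}$ and $B_{V_j}$ equal $0$ at $1$ and $1$ at $e$. For fixed $s\geq1$ and large $j$, \eqref{convex} and the choice of $\tau_j$ give $B_{U_j}(e^s)B_{V_j}(e^s)\leq s^2e^{\lambda_3s}$. By (F1), subsequences converge to functions $U,V$ with the same normalization and the same bound.

Lemma \ref{local}~iii) gives $|\nabla U|\,|\nabla V|=0$ almost everywhere. Choose $r>e$ at which $B_U$ and $B_V$ are differentiable. Both derivatives are positive. Since $\lambda_3<2$, Lemma \ref{common} provides a common maximum point $z_0$ of $U$ and $V$ on $|z|=r$. By Lemma \ref{touch}, both gradients are nonzero on most of a small disc about $z_0$. This is a contradiction.
\end{proof}

{\em Proof of Theorem \ref{main}~b).}
Take $\lambda_1$-peaks $t_j\to\infty$, and set
\begin{equation*}
N_j=\nu(t_j),\qquad f_j(z)=\frac{f(e^{t_j}z)}{M(e^{t_j},f)},\qquad k_j(z)=\frac{k(e^{t_j}z)}{M(e^{t_j},f)}.
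\end{equation*}
We have $\nu(t_j+s)\leq e^{\lambda_1s}N_j$ for $s\geq0$. By \eqref{convex} and (F1), we may assume that $U_j=N_j^{-1}\log|f_j|\to U$, and also that the conclusion of Lemma \ref{exponential} holds. Write $B=B_U$. Then $B(1)=0$ and $B(e)=1$, so $B(R)\to\infty$.

{\em Step 1: the growth of $U$.} Given $T\geq1$, let $t_j+s_j$ maximize $\psi(t)-\lambda_2t$ on $[t_j+T,\infty)$. Then
\begin{equation*}
\lambda_2(s_j-T)\leq\psi(t_j+s_j)-\psi(t_j)\leq\lambda_1s_j,
\end{equation*}
so $(s_j)$ has an accumulation point $s\geq T$. Lemma \ref{comparable} gives
$\kappa\,\nu(t_j+s_j)^2\leq e^{\psi(t_j+s_j)}\leq e^{\lambda_1s_j}N_j^2$.
By \eqref{convex}, $B(e^s)\leq\kappa^{-1/2}se^{\lambda_1s/2}$. As $T$ was arbitrary,
\begin{equation}\label{sublinear}
\liminf_{R\to\infty}B(R)/R=0.
\end{equation}

{\em Step 2: the smallest combination.} Consider the nondecreasing functions
\begin{equation*}
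\sigma_j(r)=\inf_{\xi\in\R}N_j^{-1}\log M(r,k_j-\xi f_j).
\end{equation*}
By \eqref{BC} and the continuity of $B$,
\begin{equation}\label{kbound}
\limsup_{j\to\infty}N_j^{-1}\log M(r,k_j)\leq B(r).
\end{equation}
By (F2), the $U_j$ are uniformly bounded below on suitable circles about $0$ with radii in $[1,2]$. Lemma \ref{minimum} then shows that $\sigma_j(2)$ is bounded below. By Helly's selection theorem we may assume that $\sigma_j\to\sigma$ pointwise on $[2,\infty)$, where $\sigma$ is finite and $\sigma\leq B$.

Each $t_j$ is also a $\lambda_2$-peak, so $\nu_*(t_j)\geq\kappa N_j$. By convexity, $\sigma_j(r)-\kappa\log r$ is nondecreasing for $r\geq e$. Hence $\sigma'(r)>0$ at every $r>e$ where the derivative exists.

Let $W_j=f_jk_j'-f_j'k_j$. This function is unchanged when $k_j$ is replaced by $k_j-\xi f_j$. By Cauchy's estimates and (F1), we may assume that $X_j=N_j^{-1}\log|W_j|$ tends to a function $X$ that is subharmonic or identically $-\infty$, and that
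\begin{equation}\label{upper}
X(z)\leq B(|z|)+\sigma(|z|+)\qquad(|z|\geq2),
\end{equation}
where $\sigma(r+)$ denotes the limit from the right.

{\em Step 3: equality in \eqref{upper}.} Fix $r>e$ at which $B$ and $\sigma$ are differentiable, and a point $z_0$ with $|z_0|=r$ and $U(z_0)=B(r)$. We claim that $X(z_0)=B(r)+\sigma(r)$.

Let $A>X(z_0)$ and $\varepsilon>0$ be real numbers. Choose $\delta>0$ such that $X<A$ and $U<B(r)+\varepsilon$ on $\overline D(z_0,20\delta)$. For large $j$, the functions $X_j$ and $U_j$ obey the same bounds, and $U_j>B(r)-\varepsilon$ somewhere in $D(z_0,\delta)$. By (F2), $U_j\geq B(r)-2c_0\varepsilon$ on a circle $\Gamma_j$ about $z_0$ with radius in $[\delta,2\delta]$. The quotient $q_j=k_j/f_j$ therefore satisfies
\begin{equation*}
|q_j'|=|W_j|/|f_j|^2\leq\exp\bigl(N_j(A-2B(r)+4c_0\varepsilon)\bigr)\quad\text{on }\Gamma_j.
\end{equation*}

Since $U<B(r)$ in $D_r$, the function $U$ is nonconstant on $D(z_0,\delta)$, and its gradient is nonzero on a subset of positive area. By Lemma \ref{exponential}, for large $j$ the function $f_j$ takes values on both open halves of the imaginary axis in this disc. Consider the highest and the lowest purely imaginary value of $f_j$ on the closed disc bounded by $\Gamma_j$. By the open mapping theorem, both are taken on $\Gamma_j$. Admissibility gives $\im q_j\leq0$ at the first of these points and $\im q_j\geq0$ at the second. So $q_j$ takes a real value $\xi_j$ on $\Gamma_j$. Integrating $q_j'$ along $\Gamma_j$ and applying the maximum principle, we find
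\begin{equation}\label{small}
|k_j-\xi_jf_j|\leq4\pi\delta\exp\bigl(N_j(A-B(r)+(4c_0+1)\varepsilon)\bigr)\quad\text{on }D(z_0,\delta).
\end{equation}

By \eqref{kbound} and the lower bound for $|f_j|$ on $\Gamma_j$, we have $|\xi_j|\leq e^{cN_j}$ for some $c>0$. The functions $V_j=N_j^{-1}\log|k_j-\xi_jf_j|$ are thus locally uniformly bounded above, and $B_{V_j}(r)\geq\sigma_j(r)$. A subsequence converges to a subharmonic function $V$ with $B_V\leq B+c$ and $B_V(r)\geq\sigma(r)$. By Lemma \ref{local}~i) and \eqref{sublinear}, Lemma \ref{common} applies to $U$ and $V$. Together with \eqref{small}, it gives
\begin{equation*}
\sigma(r)\leq B_V(r)=V(z_0)\leq A-B(r)+(4c_0+1)\varepsilon.
\end{equation*}
Letting $\varepsilon\downarrow0$ and $A\downarrow X(z_0)$ proves the claim. In particular, $X\not\equiv-\infty$.

{\em Step 4: conclusion.} Apply Lemma \ref{touch} at $z_0$, to $U$ with $\beta=B$ and to $X$ with $\beta=B+\sigma(\cdot\,+)$. The inequality of Lemma \ref{local}~ii) passes to the limit and yields
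\begin{equation*}
|\sigma'(r)-B'(r)|\geq B'(r).
\end{equation*}
Since $\sigma'(r)>0$, it follows that $\sigma'(r)\geq2B'(r)$. This holds for almost every $r>e$. As $\sigma$ is nondecreasing and $B$ is locally Lipschitz,
\begin{equation*}
B(R)\geq\sigma(R)\geq\sigma(e)+2\bigl(B(R)-1\bigr)\qquad(R>e).
\end{equation*}
So $B$ is bounded, which is a contradiction. The harmonic functions of order less than one on $\R^2$ therefore form a rigid space, and Lemma \ref{reduction} completes the proof. \hfill$\square$

\end{document}
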